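\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defn}{Definition}

\newcommand{\SAT}{\mathrm{SAT}}
\newcommand{\nil}{\mathsf{nil}}
\newcommand{\halt}{\mathsf{halt}}
\newcommand{\init}{\mathsf{init}}
\newcommand{\cell}{\mathsf{cell}}
\newcommand{\mk}{\mathsf{mark}}
\newcommand{\cert}{\mathsf{cert}}
\newcommand{\tg}{\mathsf{tag}}
\newcommand{\tup}{\mathsf{tup}}
\newcommand{\posi}{\mathsf{pos}}
\newcommand{\nega}{\mathsf{neg}}
\newcommand{\skp}{\mathsf{skip}}
\newcommand{\bit}{\mathrm{bit}}
\newcommand{\Irr}{\mathrm{Irr}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\num}[1]{\underline{#1}}

\title{Unification, Asymmetric Unification and Disunification modulo
Subterm-Convergent Theories Have No Dichotomy unless P $=$ NP}
\author{Claude}
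\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Modulo a subterm-convergent rewrite system, unification, asymmetric
unification and disunification are in NP. We show that, unless P${}={}$NP,
they need not be in P or NP-complete. For every positive nondecreasing
function $h$ with $h(N)$ computable in time polynomial in $N$, we construct a
finite subterm-convergent system modulo which all three problems are
polynomial-time equivalent to satisfiability of formulas of length $N$ given
with a tree-depth decomposition of depth at most $h(N)$. If P${}\neq{}$NP, it
follows that infinitely many intermediate complexities occur, some of them
incomparable, and that neither the tractable systems nor the NP-complete ones
can be recursively enumerated. For cancellative ground systems, on the other
hand, each of the three problems with free constants is in P or NP-complete.
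\end{abstract}

\section{Introduction and Motivation}

Ravishankar, Gero and Narendran~\cite{RGN} compared two extensions of
equational unification. Asymmetric unification~\cite{Erbatur} requires certain
terms to stay irreducible, and disunification requires certain terms to stay
different. They found theories for which one problem is in P and the other is
NP-hard, in both directions. They also found a theory for which reversing two
rules moves asymmetric unification from P to NP-complete. Small changes in a
rewrite system can thus take a problem from one end of NP to the other. Is
there a criterion that tells us at which end a given problem lies? Must it lie
at one of the two?

The natural setting for these questions is a class of theories whose problems
are in NP for a syntactic reason. A basic class of this kind consists of the
\emph{subterm-convergent} systems, which are the standard model of
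cryptographic primitives in protocol analysis~\cite{AC}. Modulo such a system
one can guess which rule, if any, applies at each position of the input, and
what remains is syntactic (see~\cite{NPS}). These systems are forward-closed
and have the finite variant property~\cite{BGLN,CD}, so a negative answer for
them is also a negative answer for those larger classes.

Earlier work gives sufficient conditions on each side. Lynch and
Morawska~\cite{LM} prove membership in NP for theories saturated by
paramodulation and identify a polynomial subclass. Schulz~\cite{Schulz} gives
a criterion for NP-hardness in the presence of free function symbols. Complete
classifications are known for some related problems. Solving systems of
equations over a fixed \emph{finite} algebra~\cite{LZ} is in P or NP-complete,
by the dichotomy theorem for constraint satisfaction problems
(CSPs)~\cite{Bulatov,Zhuk}. There is also a dichotomy for constraints
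definable from successor and order on the integers~\cite{BMM,Pieper}.

We show that both questions have a negative answer unless P${}={}$NP.
Theorem~\ref{thm:main} determines the complexity of all three problems, up to
polynomial-time many-one reductions, for a family of subterm-convergent
systems $R_h$. The theorem is unconditional. By varying the parameter $h$ we
obtain problems in P, NP-complete problems and, if P${}\neq{}$NP, infinitely
many complexities in between. To our knowledge no subterm-convergent or finite
variant theory of intermediate complexity was known, for any of the three
problems. In Section~\ref{sec:ground} we prove that a dichotomy does hold for
cancellative ground systems, which include the three ground systems
of~\cite{RGN}.

Intermediate problems go back to Ladner~\cite{Ladner}. Feder and
Vardi~\cite{FV} and Bodirsky and Grohe~\cite{BG} transferred them to fragments
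of NP and to infinite-domain CSPs. In such constructions the designer chooses
which relations an instance may mention. In unification we have no such
control, because every symbol in the rules may occur in the input. An instance
can write down any configuration of a simulated machine, or splice pieces of
different computations. Disequations add a second difficulty: as soon as a
finite set of three or more terms is definable, disunification is NP-hard by a
reduction from graph coloring.

Our construction stores each truth value in the \emph{root symbol} of a term.
An instance can open such a term only by naming its root, and this fixes the
truth value. So the contents of a term are protected exactly as long as its
truth value is undecided. In the protected space we run a machine that makes
long clauses expensive to write. We also keep an arbitrary \emph{name} there,
which prevents disequations from learning anything about the truth value.

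\section{Notations and Preliminaries: Rewriting, the Three Problems, Tree-Depth}

We use the standard terminology of rewriting and unification~\cite{BN,BS}.

\medskip\noindent
\underline{\bf Term Rewriting Systems}:
All rewrite systems are finite, over a finite signature $\Sigma$. A convergent
system $R$ is \emph{subterm-convergent} if each right-hand side is a proper
subterm of its left-hand side or a ground normal form. Let $A$ be the algebra
of ground normal forms over $\Sigma$ and the free symbols, which include
infinitely many constants. Its operations are
$g^A(a_1,\dots,a_k)=g(a_1,\dots,a_k){\downarrow}$. We call $R$
\emph{cancellative} if every $g^A\colon A^k\to A$ is injective.

\medskip\noindent
\underline{\bf The Three Problems}:
The system $R$ is fixed and is not part of the input.

\begin{defn}
A \emph{unification problem} is a finite set of equations $s\approx t$. A
\emph{disunification problem} may also contain disequations $s\not\approx t$.
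An \emph{asymmetric unification problem} is a finite set of asymmetric
equations $s\approx_\downarrow t$. A substitution $\sigma$ solves these three
kinds of constraint if, respectively,
\[
s\sigma{\downarrow}=t\sigma{\downarrow},\qquad
s\sigma{\downarrow}\neq t\sigma{\downarrow},\qquad
s\sigma{\downarrow}=t\sigma .
\]
In each case we ask whether one substitution solves all the constraints.
\end{defn}

We may normalize a solution and replace the variables in its range by new free
constants. We therefore regard solutions as assignments into $A$. Unification
reduces to asymmetric unification: replace $s\approx t$ by
$s\approx_\downarrow x$ and $t\approx_\downarrow x$, with $x$ new.

By introducing variables for subterms, we can put a problem in \emph{standard
form}. The constraints are then of the kinds
\[
x\approx y,\qquad x\approx g(y_1,\dots,y_k),\qquad x\not\approx y,\qquad
\Irr\,g(y_1,\dots,y_k),
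\]
where $x,y,y_1,\dots,y_k$ are variables and $k\ge0$. The third kind occurs
only in disunification. The fourth occurs only in asymmetric unification, and
says that $g(y_1\sigma,\dots,y_k\sigma)$ is irreducible. There is one such
condition for each non-variable subterm of a right-hand side.

\medskip\noindent
\underline{\bf Tree-Depth}:
A \emph{decomposition} of a CNF formula $\varphi$ is a rooted forest on its
variables in which the variables of each clause lie on one root-to-leaf path.
Its \emph{depth} is the largest number of vertices on such a path.

\begin{defn}
A \emph{bound} is a nondecreasing function $h\colon\mathbb N\to\mathbb
N\setminus\{0\}$ such that $h(N)$ is computable in time polynomial in $N$. The
language $\SAT_h$ consists of the strings that encode a satisfiable CNF
formula, a decomposition of it of depth at most $h(N)$, and any amount of
padding, where $N$ is the length of the whole string.
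\end{defn}

Problems of this form were studied by Pilipczuk and Wrochna~\cite{PW}, who
characterized them, for well-behaved $h\ge\log^2$, by nondeterministic
machines with an auxiliary stack. We need only the following simple facts. The
language $\SAT_h$ is in NP. It is decidable in time $2^{h(N)}N^{O(1)}$, by
trying both values of a root and treating its subtrees independently. In
particular it is in P when $h$ is eventually constant. It is NP-complete when
$h(N)\ge N$ for all large $N$, since a single path is always a decomposition.
Finally, $\SAT_h$ reduces to $\SAT_g$ when $h\le g$.

\section{A theory for which all three problems are equivalent to $\SAT_h$}
\label{sec:main}

\begin{theorem}\label{thm:main}
For every bound $h$ there is a cancellative subterm-convergent system $R_h$
such that unification, asymmetric unification and disunification modulo $R_h$
are each equivalent to $\SAT_h$ under polynomial-time many-one reductions.
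This holds whether or not the input may contain free constants or free
function symbols. The system $R_h$ can be computed from a polynomial-time
program for $h$.
\end{theorem}

\subsection{A delay machine}

We write $\num j$ for the numeral $\mathsf s^j(\nil)$. Let $M$ be a
deterministic one-tape Turing machine that, given $j$ in unary, computes
$h(1),h(2),\dots$ and halts at the first $N$ with $j<h(N)$. It makes at least
one step for each value of $N$ that it tries.

A configuration of $M$ is represented by a term $q(x,y)$. Here $q$ is the
state, and $x,y$ are the two halves of the tape, written with unary letters
and terminated by $\nil$. By distinguishing the top symbols of $x$ and $y$, we
can describe the steps of $M$ by finitely many pairs of terms $u\Rightarrow
v$, with every variable of $v$ occurring in $u$. We call these pairs
\emph{moves}. We add three further moves:
\[
\init(x,\mathsf s(y))\Rightarrow\init(\mathsf a(x),y),\qquad
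\init(x,\nil)\Rightarrow q_0(\nil,x),\qquad
q_f(x,y)\Rightarrow\halt .
\]
Here $\mathsf a$ is the input letter and $q_0,q_f$ are the initial and halting
states. Let $\Delta$ be the set of all moves. They are not rules of $R_h$. A
\emph{run} of length $T$ from a term $t_0$ is a sequence
$t_0,\dots,t_T=\halt$ in which each consecutive pair is an instance of a move.

\begin{lemma}[Delay]\label{lem:delay}
\emph{(a)} Let $k$ be any term, possibly containing variables or other
symbols. If there is a run of length at most $T$ from $\init(\nil,k)$, then
$k=\num j$ for some $j<h(T)$.

\emph{(b)} If $j<h(N)$ and $j<N$, then there is a run from
$\init(\nil,\num j)$, and it can be computed in time polynomial in $N$.
\end{lemma}

\begin{proof}
The root $\init$ can disappear only if $k$ is a numeral $\num j$. From then on
the run follows the computation of $M$ on $j$. If $M$ halts within $T$ steps,
it has found $N\le T$ with $j<h(N)\le h(T)$. This proves (a). In case (b), $M$
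halts after computing at most $h(1),\dots,h(N)$.
\end{proof}

\subsection{The rewrite system}

The signature contains two ternary symbols $\cell_0,\cell_1$ and two symbols
$\mk_0,\mk_1$ of arity five. For convenience we write the subscript as an
extra first argument, of a separate sort \emph{bit}:
\[
\cell(e,n,w,k),\qquad \mk(e,n,p,w,k,c).
\]
This is only notation. We use variables of sort bit to describe families of
terms, but the bits in a rule or an input problem are always $0$ or $1$.

Terms with these roots are called \emph{cells} and \emph{marks}, or
collectively \emph{nodes}. The argument $e$ is the \emph{bit} of the node, $n$
is its \emph{name}, and $k$ is its \emph{counter}. A cell represents a
propositional variable with truth value $e$ and parent $w$. A mark represents
a stage in the evaluation of a clause. Its bit claims that a true literal has
been read, $p$ records the previous stage, $w$ is the last cell read, and $c$
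is a configuration of the delay machine.

Let $I=\{\posi,\nega,\skp\}\cup\Delta$. For $i\in\{\posi,\nega,\skp\}$ put
\begin{align*}
X_i&=\mk(e_1,n_1,p,w,k,\halt),\\
Y_i&=\cell(e_2,n_2,w,k),\\
Z_i&=\mk\bigl(e_3,n_3,\tg_i(X_i),Y_i,\mathsf s(k),\init(\nil,\mathsf s(k))\bigr),\\
C_i&=\cert_i(e_1,n_1,e_2,n_2,e_3,n_3,p,w,k).
\end{align*}
For a move $i=(u\Rightarrow v)$, whose variables $\bar z$ are distinct from
those above, put $Y_i=\nil$ and
\begin{align*}
X_i&=\mk(e_1,n_1,p,w,k,u),\\
Z_i&=\mk\bigl(e_3,n_3,\tg_i(X_i),w,k,v\bigr),\\
C_i&=\cert_i(e_1,n_1,e_3,n_3,p,w,k,\bar z).
\end{align*}
In both cases define the \emph{pattern} $P_i=\tup(C_i,X_i,Y_i,Z_i)$ and the
Boolean condition
\[
\beta_i=\begin{cases}
e_3\to(e_1\vee e_2)&\text{if } i=\posi,\\
e_3\to(e_1\vee\neg e_2)&\text{if } i=\nega,\\
e_3\to e_1&\text{otherwise.}
\end{cases}
\]
The bits of the \emph{certificate} $C_i$ also stand for subscripts. The
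signature has one symbol $\cert_{i,\bar e}$ for each bit vector $\bar e$ that
satisfies $\beta_i$, and no symbol for the other vectors. Note that $C_i$
lists every variable of $P_i$. Note also that $e_j$ and $n_j$ always occur
side by side.

The system $R_h$ has a unary symbol $r_i$ for each $i\in I$, and the rules
\[
r_i(P)\;\longrightarrow\;P ,
\]
where $P$ is obtained from $P_i$ by giving the bit variables values that
satisfy $\beta_i$.

The rules decrease size. They have no critical pairs, since the symbols $r_i$
occur only at the roots of left-hand sides, and two rules for the same $r_i$
have different certificate symbols. Hence $R_h$ is subterm-convergent. Let
$S_i\subseteq A$ be the set of normal forms that are instances of $P_i$. Then
\begin{equation}\label{eq:r}
r_i^A(a)=a\ \text{ if } a\in S_i,\qquad
r_i^A(a)=r_i(a)\ \text{ otherwise,}
\end{equation}
and all other symbols act as free constructors. Thus $r_i(x)\approx x$
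expresses $x\in S_i$. This is modeled on the device of~\cite{RGN}, where an
equation between two injective symbols confines a variable to two constants.

By~\eqref{eq:r}, the condition $\Irr\,r_i(y)$ is equivalent to
$r_i(y)\not\approx y$. All other irreducibility conditions are vacuous. So
asymmetric unification modulo $R_h$ reduces to disunification. It remains to
supply the first and last reductions in the cycle
\[
\SAT_h\ \le\ \text{unification}\ \le\ \text{asymmetric unification}\ \le\
\text{disunification}\ \le\ \SAT_h .
\]

\subsection{From formulas to equations}\label{sec:hard}

Consider a string of length $N$ that encodes a formula $\varphi$ and a
decomposition of depth at most $h(N)$. All other strings are mapped to a fixed
unsolvable problem. We first delete tautological clauses. For each
propositional variable $v$ we create a variable $y_v$.

For each clause, let $v_1,\dots,v_d$ be the path from a root to the deepest
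variable of the clause. We form a sequence $i_1,\dots,i_m$ of elements of $I$
as follows. For $j=1,\dots,d$, list $\posi$, $\nega$ or $\skp$, according as
$v_j$ occurs in the clause positively, negatively or not at all. We say that
this step \emph{reads} $v_j$. If $j<d$, follow it by the moves of the run from
$\init(\nil,\num j)$. With new variables $x_l$, $c_l$ and $z_1,\dots,z_5$ for
this clause, we create the equations
\begin{gather*}
x_0\approx\mk(0,\nil,\nil,\nil,\nil,\halt),\qquad
x_m\approx\mk(1,z_1,\dots,z_5),\\
r_{i_l}(U_l)\approx U_l\quad\text{with}\quad
U_l=\tup(c_l,x_{l-1},t_l,x_l)\qquad(1\le l\le m).
\end{gather*}
Here $t_l=y_{v_j}$ if step $l$ reads $v_j$, and $t_l=\nil$ if it is a move. No
free symbols are used. By Lemma~\ref{lem:delay}(b) the construction takes
polynomial time.

Suppose the equations have a solution. Then the value of $U_l$ is in
$S_{i_l}$, so its bits satisfy $\beta_{i_l}$. If $v$ is read at some step, the
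value of $y_v$ is a cell, and we take its bit as the truth value of $v$. For
each clause, $x_0$ has bit $0$ and $x_m$ has bit $1$, so some step raises the
bit. By the conditions $\beta_i$, this step reads a true literal of the
clause. Hence $\varphi$ is satisfiable.

Conversely, let $\alpha$ satisfy $\varphi$. For $v$ at depth $j$, assign to
$y_v$ the term $\cell(\alpha(v),\nil,w,\num{j-1})$. Here $w$ is the cell of the
parent of $v$, or $\nil$ if $v$ is a root. For each clause, define the values
of $x_l$ and $c_l$ successively as the instances of $Z_{i_l}$ and $C_{i_l}$
that match the values of $x_{l-1}$ and $t_l$. Take every name to be $\nil$,
and give $x_l$ the bit $1$ exactly when a true literal has been read. These
instances exist: just before $v_j$ is read, the current mark holds the cell of
$v_{j-1}$ (or $\nil$), the counter $\num{j-1}$ and the configuration $\halt$.
The conditions $\beta_{i_l}$ hold and $x_m$ has bit $1$, so we have a
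solution.

\medskip\noindent
\underline{\bf Example}:
On the path $v_1,v_2,v_3$, the clause $v_1\vee\neg v_3$ gives the sequence
\[
\posi,\quad\text{the run from }\init(\nil,\num1),\quad
\skp,\quad\text{the run from }\init(\nil,\num2),\quad\nega .
\]
An instance could try to avoid a run by opening a mark, with an equation
$x\approx\mk(0,n,p,w,k,c)$, and continuing from $\mk(0,n,p,w,k,\halt)$. But it
has then fixed the bit of that mark, so no information passes from the
literals before this point to those after it. The clause has been cut in two.

\medskip
Appendix~\ref{app:main} shows that no use of equations and disequations gets
around the delay. It gives the reduction from disunification to $\SAT_h$ and
checks cancellativity, which completes the proof of Theorem~\ref{thm:main}.

\section{Theories for which the problems are neither in P nor NP-complete, if
P $\neq$ NP}

The next lemma is proved by Ladner's delayed diagonalization~\cite{Ladner}. We
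include the argument because our bounds must be monotone.

\begin{lemma}\label{lem:ladner}
Let $g$ be a bound with $\SAT_g\notin\mathrm P$. There are bounds
$h_0,h_1\le g$ such that neither of $\SAT_{h_0}$ and $\SAT_{h_1}$ is
polynomial-time Turing reducible to the other.
\end{lemma}

\begin{proof}
Let $M_0,M_1,\dots$ enumerate the polynomially clocked oracle machines. For
$b\in\{0,1\}$, a \emph{witness} for stage $2m+b$ is a string on which $M_m$
with oracle $\SAT_{h_{1-b}}$ disagrees with $\SAT_{h_b}$.

Start in stage $0$ with $h_0(0)=h_1(0)=1$. For $N=1,2,\dots$, let $2m+b$ be
the current stage and put
\[
h_b(N)=g(N),\qquad h_{1-b}(N)=h_{1-b}(N-1).
\]
Then run $N$ steps of an exhaustive search for a witness. Looking up a value
of $h_0$ or $h_1$ counts as one step, and we abandon the search if that value
is not yet defined. If a witness is found, pass to the next stage. Both
functions are nondecreasing, at most $g$, and computable in time polynomial
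in~$N$.

Suppose that stage $2m+b$ never ends. Then $h_{1-b}$ is eventually constant,
so $\SAT_{h_{1-b}}\in\mathrm P$. Also $\SAT_{h_b}$ differs from $\SAT_g$ on
finitely many strings, so it is not in P. Hence a witness exists, and the
search finds one when $N$ is large enough. This contradiction shows that every
stage ends with a witness.
\end{proof}

\begin{corollary}
Assume $\mathrm P\neq\mathrm{NP}$. There is a subterm-convergent system modulo
which unification, asymmetric unification and disunification are all in NP,
not in P, and not NP-hard even under polynomial-time Turing reductions. Such
systems realize infinitely many polynomial-time Turing degrees, including
incomparable ones.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:ladner} to $g(N)=N+1$. The two resulting languages are
incomparable and both reduce to $\SAT_g$. So neither is in P, and $\SAT_g$
reduces to neither. Repeating the argument with $h_0$ in place of $g$ gives an
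infinite strictly descending chain. Now apply Theorem~\ref{thm:main}.
\end{proof}

No effective list of sufficient conditions can be complete on either side.

\begin{corollary}
Assume $\mathrm P\neq\mathrm{NP}$, and fix one of the three problems. Neither
the set of subterm-convergent systems for which it is in P, nor the set for
which it is NP-complete, is recursively enumerable.
\end{corollary}

\begin{proof}
Given a Turing machine, let $t\le\infty$ be its running time on the empty
input. Put $h(N)=1$ for $N<t$ and $h(N)=N+1$ otherwise. Put
$h'(N)=\min(N,t)+1$. Both are bounds, and $R_h$ and $R_{h'}$ can be computed
from the machine. If the machine does not halt, the problem is in P for $R_h$
and NP-complete for $R_{h'}$. If it halts, the two cases are exchanged. So the
complement of the halting problem reduces to both sets.
\end{proof}

Under the Exponential Time Hypothesis~\cite{IPZ}, which implies that 3SAT on
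$m$ variables has no $2^{o(m)}$ algorithm, there are explicit examples that
need no diagonalization.

\begin{corollary}
For each integer $k\ge2$ there is a subterm-convergent system modulo which the
three problems can be solved in time $2^{O(\log^k n)}$ on inputs of size $n$.
Under the Exponential Time Hypothesis, none of them can be solved in time
$2^{o(\log^k n)}$.
\end{corollary}

\begin{proof}
Take $h(N)=\lceil\log_2(N+2)\rceil^k$. The upper bound follows from
Theorem~\ref{thm:main}. For large $m$, a 3-CNF formula on $m$ variables, with
a path as its decomposition, can be padded to length
$N=2^{\lceil m^{1/k}\rceil}$. Then $m\le h(N)$, and the reduction takes time
$N^{O(1)}=2^{o(m)}$. An algorithm with running time $2^{o(\log^k n)}$ would
therefore decide the formula in time $2^{o(m)}$.
\end{proof}

The construction also applies to constraints over finite trees. Let $T_0$ be
the algebra of ground terms over the signature of $R_h$ without the symbols
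$r_i$, expanded by the unary relations $S_i\cap T_0$. Its CSP is equivalent to
$\SAT_h$. Indeed, Section~\ref{sec:hard} produces instances of this CSP and
solutions in $T_0$. Conversely, an instance becomes a unification problem when
we write $r_i(x)\approx x$ for $x\in S_i$. A unifier gives a solution in $T_0$
when we erase the symbols $r_i$ and replace subterms with a free root by
$\nil$. So, if P${}\neq{}$NP, first-order expansions of term algebras have no
CSP dichotomy, in contrast with~\cite{BMM,Pieper}.

\section{A class of theories for which the dichotomy holds}\label{sec:ground}

The ground systems $R_1$, $R_4$ and $R_5$ of~\cite{RGN} are cancellative, as
is $R_h$. Among cancellative systems, intermediate complexity requires
variables in the rules.

\begin{theorem}\label{thm:ground}
Let $R$ be a cancellative convergent ground system. Then each of unification,
asymmetric unification and disunification modulo $R$, with free constants, is
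in P or NP-complete.
\end{theorem}

The proof is in Appendix~\ref{app:ground} and uses the finite-domain CSP
dichotomy. We do not know whether the theorem holds for ground systems that
are not cancellative.

\appendix

\section{Disunifiability modulo $R_h$}\label{app:main}

Let $Q$ be a disunification problem in standard form, possibly with free
symbols. By adding equations $x\approx x$, we may assume that every variable
occurs in an equation. Following the plan of~\cite[Appendix~A]{RGN}, we
transform $Q$ into a solved form together with clausal constraints. We then
show that the solved form alone decides the disequations, and that the clauses
have small tree-depth.

\begin{lemma}[Operations]\label{lem:ops}
In the algebra $A$ of $R_h$:
\begin{enumerate}
\item[\rm(a)] Every operation is injective.
\item[\rm(b)] If $r_i^A(a)=g^A(\bar b)$ with $g\neq r_i$, then $a\in S_i$.
\item[\rm(c)] The term $g^A(\bar b)$ is at least as large as each $b_j$. The
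sizes are equal only if $g=r_i$ and $b_1\in S_i$ for some $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:r}, the root of $r_i^A(a)$ is $\tup$ if $a\in S_i$, and $r_i$
otherwise. In each case $a$ can be read off, which gives (a). In (b), the root
of $g^A(\bar b)$ is $g$ or $\tup$, and so is not $r_i$. Part (c) is immediate
from~\eqref{eq:r}.
\end{proof}

\subsection{Computing a solved form}

Let $K$ be a set of equations of $Q$ of the form $x\approx r_i(y)$. We define
a \emph{syntactic} unification problem $Q_K$, in the notation with bits as
arguments. Drop the disequations of $Q$, and replace each equation
$x\approx r_i(y)$ of $K$ by
\[
x=y,\qquad y=P_i',
\]
where $P_i'$ is a copy of $P_i$ with new variables. Keep the other equations.
Let $\Phi_K$ be the conjunction of the corresponding copies of the conditions
$\beta_i$. Bit variables occur in $Q_K$ only within the pattern copies.

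We recall the graph formulation of syntactic
unification~\cite[Section~2.3]{BS}. Let $\sim$ be the least equivalence
relation on the subterms of $Q_K$ that relates the two sides of each equation,
and such that $g(\bar u)\sim g(\bar v)$ implies $u_j\sim v_j$ for all $j$.
Each subterm $g(\bar u)$ contributes an edge from its class to the class of
each $u_j$. A \emph{clash} is a pair of related non-variable terms with
different roots. The problem is unifiable exactly when there is no clash and
no cycle.

In that case a most general unifier $\theta$ is obtained in polynomial time as
a dag, by choosing a member of each class, non-variable if possible, and
unfolding. Related terms have the same image under $\theta$. The set
\[
\T=\{u\theta : u\text{ is a subterm of }Q_K\}
\]
is closed under subterms, and
\begin{equation}\label{eq:star}
\text{each non-variable term of $\T$ is $u\theta$ for a non-variable subterm
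$u$ of $Q_K$.}
\end{equation}
Equality of terms in $\T$, and matching them against a fixed pattern, can be
tested on the dag in polynomial time.

The algorithm starts with $K=\emptyset$ and repeats the first applicable step.
\begin{enumerate}
\item If, for an equation $x\approx r_i(y)$ outside $K$, the term $r_i(y)$
takes part in a clash or its edge lies on a cycle, add this equation to $K$.
\item If there is any other clash or cycle, reject.
\item If, for an equation $x\approx r_i(y)$ outside $K$, the term $y\theta$ is
an instance of $P_i$, add this equation to $K$.
\item If $x\theta=y\theta$ for a disequation $x\not\approx y$ of $Q$, reject.
Otherwise return $K$ and $\theta$.
\end{enumerate}
Since $K$ only grows, this takes polynomial time.

\begin{lemma}[Soundness]\label{lem:sound}
If $Q$ has a solution, then the algorithm does not reject, and $\Phi_K\theta$
is satisfiable for the returned $K$ and $\theta$.
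\end{lemma}

\begin{proof}
Fix a solution $\sigma$. We show that, throughout the algorithm, $y\sigma\in
S_i$ for every equation $x\approx r_i(y)$ in $K$. Assume this for the current
$K$. Then $\sigma$ extends to the variables of the pattern copies so that
$\Phi_K$ holds and the equations of $Q_K$ hold in $A$. Every subterm of $Q_K$
now has a value in $A$ or in $\{0,1\}$. Related terms have equal values, by
Lemma~\ref{lem:ops}(a) and because the root symbol of a node or certificate
determines its bits.

In step~1, a clash gives $y\sigma\in S_i$ by Lemma~\ref{lem:ops}(b). So does a
cycle, by Lemma~\ref{lem:ops}(c), since all values on a cycle have the same
size. Step~2 cannot apply. Its clash would equate terms with different
constructors, or the bits $0$ and $1$, and sizes would decrease strictly along
its cycle.

In steps~3 and~4 the graph is acyclic. By induction on it, each subterm $u$
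has the same value as $u\theta$. If $y\theta$ is an instance of $P_i$, then so
is its value $y\sigma$, because $P_i$ consists of constructors. The bits of
this instance satisfy $\beta_i$, since otherwise its certificate symbol would
not exist. Thus step~3 preserves the invariant. Step~4 does not reject, since
$x\theta=y\theta$ implies $x\sigma=y\sigma$. Finally, the values of the bit
variables satisfy $\Phi_K\theta$.
\end{proof}

\subsection{Names hide the undecided bits}

From now on $K$ and $\theta$ are those returned by the algorithm. A
\emph{pair} of a term is a bit together with the name that follows it, in a
node or in a certificate. A node is \emph{open} if its bit is a variable.

\begin{lemma}[Names]\label{lem:names}
\emph{(a)} The bits of distinct open nodes of $\T$ are distinct variables, and
so are their names.

\emph{(b)} Let $(e,n)$ be a pair occurring in a term of $\T$. If $e$ is a
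variable, then $(e,n)$ is the pair of an open node of $\T$. Otherwise $n$ is
not the name of any open node of $\T$.
\end{lemma}

\begin{proof}
We construct a unifier in which each open node has a private bit and name, and
use the fact that $\theta$ is more general. Take new variables $e_t,n_t$ for
every open node $t$. Define a map $\rho$ on terms over the variables of $Q_K$.
It fixes variables and commutes with function symbols, with two exceptions.
\begin{itemize}
\item At the root of an open node $t$, it replaces the pair by $(e_t,n_t)$.
\item A certificate can be written as $C_i\tau$, and this determines $\tau$ on
all variables of $P_i$. At its root, $\rho$ replaces each pair
$(e_j\tau,n_j\tau)$ in which $e_j\tau$ is a variable by $(e_t,n_t)$. Here $t$
is $X_i\tau$, $Y_i\tau$ or $Z_i\tau$, for $j=1,2,3$ respectively.
\end{itemize}
In both cases $\rho$ is applied recursively to the remaining arguments.

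Define a substitution $\theta'$ as follows. If $u$ is a node in a pattern
copy, with pair $(e,n)$, and $u\theta$ is open, put $e\theta'=e_{u\theta}$ and
$n\theta'=n_{u\theta}$. For every other variable $z$ of $Q_K$, put
$z\theta'=\rho(z\theta)$.

We claim that $u\theta'=\rho(u\theta)$ whenever $u$ is a side of an equation
of $Q_K$. If $u$ comes from $Q$, its bits are constants and its other
arguments are variables of $Q$. So no pair is replaced at its root, and the
claim holds. For a pattern copy, use induction on its subterms other than the
bit and name variables. Each pair $(e_j,n_j)$ occurs only in its own node and
in the certificate. If $e_j\theta$ is a variable, then $\rho$ and $\theta'$
put the same new pair in both places. If $e_j\theta$ is a constant, both give
$(e_j\theta,\rho(n_j\theta))$. This proves the claim. Hence $\theta'$ unifies
$Q_K$, and there is a substitution $\delta$ with $z\theta'=z\theta\delta$ for
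all variables $z$ of $Q_K$.

Let $t\in\T$ be an open node with pair $(e,n)$. By~\eqref{eq:star}, it is the
image of a node of $Q_K$. That node has a variable bit, so it lies in a
pattern copy. Hence $e\delta=e_t$ and $n\delta=n_t$. It follows that $n$ is a
variable, and that each of $e$ and $n$ determines $t$. This proves (a).

For (b), use~\eqref{eq:star} to write $(e,n)=(e'\theta,n'\theta)$, where
$(e',n')$ is a pair in $Q_K$. Here $n'$ is a variable. If $e$ is a variable,
then $(e',n')$ is the pair of a node in a pattern copy, and the image of that
node is open. If $e$ is a constant, then $n\delta=n'\theta'=\rho(n)$. Were $n$
the name of an open node $t$, it would be a variable of $Q_K$, and we would
have $n_t=n\delta=\rho(n)=n$. This is impossible, since $n_t$ is new.
\end{proof}

\begin{lemma}[Completeness]\label{lem:complete}
If $\Phi_K\theta$ is satisfiable, then $Q$ has a solution.
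\end{lemma}

\begin{proof}
Let $\alpha$ assign values to the bit variables so that $\Phi_K\theta$ holds,
and let it send the other variables to distinct new free constants.
By~\eqref{eq:star}, each certificate in $\T$ comes from $Q$ or from a pattern
copy. In both cases its bits under $\alpha$ satisfy the required condition
$\beta_i$. So $\sigma=\theta\alpha$ assigns well-formed ground terms to the
variables of~$Q$.

We can undo $\alpha$ by the following map $\omega$. First turn the new
constants back into variables. Then, in every pair whose name is that of an
open node $t\in\T$, overwrite the bit with the bit of $t$. By
Lemma~\ref{lem:names}, $\omega$ is well defined and
$\omega(x\sigma)=x\theta$ for every variable $x$ of $Q$. Moreover, $\omega$
takes instances of $P_i$ to instances of $P_i$. Indeed, all bits of $P_i$ are
variables, and all occurrences of $e_j$ are followed by the same name $n_j$,
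so they are overwritten alike.

By~\eqref{eq:star}, every subterm with root $r_i$ in the range of $\sigma$ has
the form $r_i(y\sigma)$ for an equation $x\approx r_i(y)$ outside $K$. If it
were a redex, then $y\theta=\omega(y\sigma)$ would be an instance of $P_i$,
and step~3 would apply. So the values of $\sigma$ are normal forms.

The equations outside $K$ hold syntactically. For an equation $x\approx
r_i(y)$ in $K$ we have $x\sigma=y\sigma\in S_i$, so it holds as well. For a
disequation $x\not\approx y$, step~4 gives $\omega(x\sigma)\neq\omega(y\sigma)$.
Thus $x\sigma$ and $y\sigma$ are different normal forms.
\end{proof}

\subsection{The clauses have small tree-depth}

Each pattern copy gives a \emph{link} from a mark $X\in\T$ to a mark $Z\in\T$,
the images under $\theta$ of its copies of $X_i$ and $Z_i$. If $i$ is not a
move, the link also \emph{reads} a cell $Y$, the image of $Y_i$. The target
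$Z$ has $\tg_i(X)$ as an argument, and also $Y$ when a cell is read. So $Z$
determines $i$, $X$ and $Y$. After duplicates are removed, each mark is the
target of at most one link.

Let $\ell(Z)$ be $\bit(Y)$ if $i=\posi$, $\neg\bit(Y)$ if $i=\nega$, and
\emph{false} otherwise. Then $\Phi_K\theta$ is the conjunction, over all
links, of
\begin{equation}\label{eq:link}
\bit(Z)\ \to\ \bigl(\bit(X)\vee\ell(Z)\bigr).
\end{equation}

A \emph{chain} is a sequence of marks $Z_0,\dots,Z_m$, each linked to the
next, in which $Z_0$ has the constant bit $0$, $Z_m$ has the constant bit $1$,
and the others are open. Its \emph{clause} is
$\ell(Z_1)\vee\dots\vee\ell(Z_m)$. A chain is determined by its last mark, and
each of its marks is a proper subterm of the next. With $T=|K|$, there are
thus at most $T$ chains, each with at most $T$ links. Let $\Psi$ be the
conjunction of their clauses. Its variables are bits of open cells.

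\begin{lemma}[Removing marks]\label{lem:marks}
$\Phi_K\theta$ is satisfiable if and only if $\Psi$ is.
\end{lemma}

\begin{proof}
The implications~\eqref{eq:link} along a chain entail its clause. Conversely,
take values for the bits of open cells that satisfy $\Psi$. By
Lemma~\ref{lem:names}(a), the bits of open marks are distinct from these and
from each other. Assign them in order of the size of the marks. An open mark
$Z$ gets the value of $\bit(X)\vee\ell(Z)$ if it is the target of a link from
$X$, and the value $1$ otherwise.

Now~\eqref{eq:link} can fail only at a target with the constant bit $1$. In
that case its literal is false and its source has value $0$. An open mark with
value $0$ is itself the target of a link whose literal is false and whose
source has value $0$. Following the links backwards, we must reach a mark with
the constant bit $0$. This gives a chain whose clause is false, a
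contradiction.
\end{proof}

\begin{lemma}[Depth]\label{lem:depth}
A decomposition of $\Psi$ of depth at most $h(T)$ can be computed in
polynomial time.
\end{lemma}

\begin{proof}
Define a forest on the cells of $\T$. Make $Y$ the parent of $Y'$ if, for some
$1\le j<h(T)$, the counter of $Y$ is $\num{j-1}$ and $Y'$ has the form
$\cell(e,n,Y,\num j)$. Along a path with at least one edge, the counters are
distinct numerals below $h(T)$. Since $h(T)\ge1$, the depth is at most $h(T)$.

Let $Y$ and $Y'$ be cells read consecutively in a chain, and let $k$ be the
counter of $Y$. The target of the link that reads $Y$ holds the cell $Y$, the
counter $\mathsf s(k)$ and the configuration $\init(\nil,\mathsf s(k))$. The
source of the link that reads $Y'$ has the configuration $\halt$. All links in
between come from moves, and preserve the cell and the counter. So $Y'$ has
the form $\cell(e,n,Y,\mathsf s(k))$, and the configurations in between form a
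run of length at most $T$. By Lemma~\ref{lem:delay}(a), $\mathsf s(k)=\num j$
with $j<h(T)$. Thus $Y$ is the parent of $Y'$.

Hence the cells read in a chain lie on one path. Delete the cells with
constant bits, attach each open cell to its nearest open ancestor if it has
one, and simplify the constants out of $\Psi$. By Lemma~\ref{lem:names}(a) we
may identify the open cells with their bits. The result is the required
decomposition.
\end{proof}

The reduction outputs a fixed string outside $\SAT_h$ if the algorithm
rejects. Otherwise it outputs $\Psi$ with this decomposition, padded to a
length $N\ge T$. Since $h(T)\le h(N)$, Lemmas~\ref{lem:sound},
\ref{lem:complete}, \ref{lem:marks} and~\ref{lem:depth} show that the output
is in $\SAT_h$ exactly when $Q$ is solvable. Together with
Lemma~\ref{lem:ops}(a), this proves Theorem~\ref{thm:main}.\qed

\section{The Three Problems modulo Cancellative Ground Systems}
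\label{app:ground}

We use the CSP dichotomy in the following form. Consider finitely many
nonempty finite sets, called \emph{sorts}, and a finite set $\Gamma$ of
relations, each on a specified product of sorts. A \emph{cyclic polymorphism}
of arity $p\ge2$ consists of a $p$-ary operation $f$ on each sort, with
$f(a_1,\dots,a_p)=f(a_2,\dots,a_p,a_1)$, such that coordinatewise application
preserves every relation of $\Gamma$.
\begin{itemize}
\item If $\Gamma$ has a cyclic polymorphism, then $\mathrm{CSP}(\Gamma)$ is in
P~\cite{Bulatov,Zhuk}.
\item If $p$ is a prime larger than the product of the sizes of the sorts, and
$\Gamma$ has no cyclic polymorphism of arity $p$, then $\mathrm{CSP}(\Gamma)$
is NP-hard~\cite{BK,BJK}.
\end{itemize}
These statements follow from the one-sorted ones. Take the product of the
sorts as the domain, and add the kernels of its projections as relations.

Fix $R$ as in Theorem~\ref{thm:ground}, and fix one of the three problems.
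Call a relation on $A$ \emph{definable} if it is a projection of the solution
set of an instance. The CSP of finitely many definable relations reduces to
our problem.

Let $D$ be a finite subterm-closed set of normal forms over $\Sigma$ that
contains the normal form of every subterm of a rule. If $\bar a$ consists of
normal forms and $g(\bar a)$ is reducible, then $g(\bar a)$ is a left-hand
side. In that case $g^A(\bar a)$ and all the $a_j$ are in $D$. It follows that
\begin{equation}\label{eq:down}
g^A(\bar a)\in D\quad\text{implies}\quad a_j\in D\text{ for all }j .
\end{equation}
Let $\lambda\colon A\to B=D\cup\{*\}$ fix $D$ and send everything else to $*$.
By~\eqref{eq:down}, $\lambda$ is a homomorphism onto a finite algebra $B$. A
condition $\Irr\,g(\bar y)$ depends only on the $\lambda$-values of $\bar y$.

\subsection{A solved form}

Start from an instance in standard form. Eliminate the equations $x\approx y$
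by substitution. Given two equations $x\approx g(\bar y)$ and $x\approx g(\bar
z)$, replace the second by the equations $y_j\approx z_j$. This is sound by
cancellativity. After polynomially many steps, each variable $x$ has at most
one equation $x\approx g(\bar y)$ for each symbol $g$. Draw edges from $x$ to
the $y_j$.

Call $x$ a \emph{source} if it has two or more equations, or lies on a cycle.
Call a variable \emph{tied} if it is a source or is reachable from one. In a
solution, two equations for $x$ cannot both hold syntactically, and neither
can all the equations of a cycle. So one of their right-hand sides is
reducible. By~\eqref{eq:down}, all tied variables take values in $D$.

For a source $x$, let $Q_x$ consist of the equations of $x$ and of the
variables reachable from $x$. By cancellativity, a solution of $Q_x$ is
determined by the value of $x$. We list the at most $|D|$ solutions by
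propagation along the edges, and reject if there are none. The set $V_x$ of
their values at $x$ is definable.

The untied variables have at most one equation each and lie on no cycle. Give
distinct new free constants to those that have no equation. The remaining ones
are then determined by the tied variables. This preserves solvability. Indeed,
every solution is the image of such an assignment under an endomorphism of $A$
that fixes $D$, and a violated disequation or irreducibility condition remains
violated in the image.

It remains to choose solutions of the systems $Q_x$ that agree on shared
variables and satisfy the disequations or irreducibility conditions. A choice
can be checked in polynomial time by computing the values as dags. So the
problem is in NP.

\subsection{Disunification}

If some finite set with $q\ge3$ elements is definable, then graph
$q$-colorability reduces to the problem. Suppose there is no such set. Then
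$|V_x|\le2$ for every source $x$.

If $\Sigma$ has a symbol $g$ of arity $k\ge2$, then $g^A(V_x^k)$ is a
definable set with $|V_x|^k$ elements. So $|V_x|=1$, and there is only one
choice to check. If all arities are at most one, the value of each variable is
determined by the choice at one source, or needs no choice. Each disequation
and each agreement condition then involves at most two choices, each between
at most two values. This is an instance of 2SAT.

\subsection{Unification and asymmetric unification}

As sorts take the nonempty definable subsets of $D$, and the set $\{c\}$ for
one free constant $c$. Let $\Gamma$ consist of all definable relations on
products of sorts. Fix a prime $p$ larger than the product of the sizes of the
sorts. There are only finitely many candidates for a cyclic polymorphism of
arity $p$. If none preserves $\Gamma$, then a finite part of $\Gamma$ excludes
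them all, and the problem is NP-hard. So suppose that $f$ is one that
preserves~$\Gamma$.

Give each tied variable, as its sort, the set of its values in one system
$Q_x$ that contains it. For each source $x$ and each variable $y$ of $Q_x$,
impose the projection of the solutions of $Q_x$ on $(x,y)$, restricted to the
sorts. These binary constraints express all the equations of the tied
variables, and they belong to $\Gamma$. For unification nothing else is
needed, so the problem is in P.

For asymmetric unification we must add the irreducibility conditions. An
untied variable that has no equation, or is equated with a free constant, has
the $\lambda$-value $*$. We give it the sort $\{c\}$. These variables and the
tied ones are the \emph{inputs} of a circuit over $B$, whose \emph{gates} are
the remaining variables. The exact values of the gates need not be compatible
with $f$. We therefore use sets of values, in the spirit of the power-set
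construction of~\cite{FV}.

For an input $y$, let $B_y$ be the image of its sort under $\lambda$. For a
gate $y\approx g(y_1,\dots,y_k)$, let $B_y=g^B(B_{y_1}\times\dots\times
B_{y_k})$. Introduce a variable $[y]$ whose sort is the set of nonempty subsets
of $B_y$, with the following constraints:
\begin{enumerate}
\item[(i)] for an input, $\lambda(y)\in[y]$;
\item[(ii)] for a gate, $g^B([y_1]\times\dots\times[y_k])\subseteq[y]$;
\item[(iii)] for a condition $\Irr\,g(y_1,\dots,y_k)$, there is no
$\bar b\in[y_1]\times\dots\times[y_k]$ such that $g(\bar b)$ is a left-hand
side.
\end{enumerate}
A solution of the instance satisfies these constraints with singletons.
Conversely, (i) and (ii) force the true $\lambda$-value of each $y$ into
$[y]$, so (iii) gives irreducibility. The sorts and relations used come from a
finite list that depends only on $R$. It remains to extend $f$ to the new
sorts.

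Let $B'$ be a set that occurs as some $B_y$. A \emph{$B'$-term} is a
$\Sigma$-term $t$ in variables of the original sorts, none of them repeated,
whose set of $\lambda$-values is exactly $B'$. One is obtained by unfolding the
circuit below $y$ and renaming its inputs apart. For nonempty
$W_1,\dots,W_p\subseteq B'$ put
\[
f(W_1,\dots,W_p)=\bigl\{\lambda\,t^A\bigl(f(\bar a_1,\dots,\bar a_p)\bigr):\
t\text{ is a $B'$-term and }\lambda\,t^A(\bar a_l)\in W_l\text{ for all }l
\bigr\},
\]
where $\bar a_1,\dots,\bar a_p$ range over sorted assignments to the variables
of $t$. This is a nonempty subset of $B'$, and the operation is cyclic.

Constraint (i) is preserved, as we see by taking $t$ to be a variable. For
(ii) and (iii), take $p$ tuples that satisfy the constraint. Choose elements
$b_1,\dots,b_k$ from the sets that $f$ produces for $[y_1],\dots,[y_k]$. They
are witnessed by terms $t_1,\dots,t_k$, which we may take to have disjoint
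variables. Their witnessing assignments then combine into
$\bar a_1,\dots,\bar a_p$.

In case (ii), $g(t_1,\dots,t_k)$ is a $B_y$-term. With the assignments $\bar
a_l$, it witnesses that $g^B(\bar b)$ lies in the set produced for $[y]$. In
case (iii), consider the sorted assignments $\bar a$ for which
$g(t_1^A(\bar a),\dots,t_k^A(\bar a))$ is irreducible. This relation is
definable by an asymmetric problem, and it contains each $\bar a_l$. Hence it
contains $f(\bar a_1,\dots,\bar a_p)$, so $g(\bar b)$ is not a left-hand side.

Thus the extended CSP has a cyclic polymorphism and is in P. This proves
Theorem~\ref{thm:ground}.\qed

\end{document}
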